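\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{Thm}{Theorem}
\newtheorem{Def}{Definition}
\newtheorem{Lem}{Lemma}
\newtheorem{Ex}{Example}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ran}{Ran}
\newcommand{\X}{\mathrm{X}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bF}{\boldsymbol{F}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\bga}{\boldsymbol{\gamma}}

\title{Controllability of Consecutive Reactions:\\
A Corrected Statement with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It is desirable to control a chemical reaction with few inputs. A theorem of Drexler and T\'oth states that a consecutive reaction satisfies the Lie-algebra rank condition almost everywhere with one input exactly when that input is the rate coefficient of its first step. Reactions with three steps show that both implications are false without further hypotheses. A corrected theorem is proved here. If no step changes a reactant of a step beyond its successor, which is what the original argument relies on, then the first rate coefficient suffices for all positive values of the others; the proof consists of observing that one matrix is triangular. If instead the species linking successive steps are not direct catalysts of any step, then it suffices for generic values of the others. It is a necessary input if no other step changes a reactant of the first step. In particular, for reactions without direct catalysts the original equivalence holds for generic rate coefficients.
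\end{abstract}

{\bf Keywords}: mass action kinetics, consecutive reactions, controllability, Lie-algebra rank condition

\section{Introduction}

In a chemical reaction only a few rate coefficients can usually be influenced from outside, so it is important to know which of them are needed for control. Since mass action kinetics is nonlinear, the standard test is the Lie-algebra rank condition \cite{isidori,sussmann}. One would like to read off its outcome from the list of reaction steps.

Local controllability of reactions with a positive equilibrium was obtained by linearization in \cite{farkas}. The rank condition with rate coefficients as inputs was studied by Drexler and T\'oth \cite{DT}. Temperature and inflow were taken as inputs in \cite{DVT}, and chemical and microbiological processes were treated in \cite{VD}. Steering by nonnegative inputs acting on every reaction was investigated in \cite{himeoka}. Graph conditions are known for generic linear systems \cite{lin} and generic nonlinear systems \cite{angulo}. There, however, the system ranges over all those with a given graph, a much larger family than the one obtained by varying the rate coefficients of a given reaction.

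The main result of \cite{DT}, Theorem 10, concerns consecutive reactions. It states that the rate coefficient of the first step, called the initializer, is the one and only single input that makes such a reaction controllable almost everywhere. The proof goes through a classification of the brackets of pairs of steps, and then follows the iterated brackets by interpreting them as fictive reaction steps. We know of no other proof.

The statement cannot be proved as printed, because it is false. The argument in \cite{DT} infers from the definition that each step interacts only with its neighbours. This does not follow: the reaction
\begin{equation}\label{eq:ex1}
\X_1\xrightarrow{k_1}\X_2+\X_3,\qquad
\X_2\xrightarrow{k_2}\X_3,\qquad
\X_3\xrightarrow{k_3}\X_4
\end{equation}
is consecutive, and for $k_3=2k_2$ it is controllable nowhere with the input $k_1$. The other implication fails for the second example of \cite[Section 5]{DT}.

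We make the missing hypotheses explicit and give a proof that uses no result of \cite{DT}. Necessity comes from one invariant space of vector fields, and sufficiency from one recursion, whose matrix is triangular in the situation considered in \cite{DT}. Each argument takes a few lines. A degree count in the same recursion goes further, and handles reactions like (\ref{eq:ex1}) for generic rate coefficients, provided that the species linking the steps are not direct catalysts. The plan of bracketing repeatedly with one vector field is that of \cite{DT}. Triangular bracket computations are familiar from feedback linearization \cite{isidori}, and proving a generic rank statement by specializing parameters is customary in structural controllability \cite{lin}.

Section \ref{sec:prelim} fixes the model and the meaning of controllability. The recursion is derived in Section \ref{sec:single}, and the corrected theorem is proved in Section \ref{sec:consecutive}. The examples in Section \ref{sec:examples} show that none of the added hypotheses can simply be omitted. Section \ref{sec:discussion} discusses what remains open.

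\section{Mass action kinetics and controllability}\label{sec:prelim}

\subsection{The kinetic differential equation}

Consider a reaction with $M$ species and the $R$ steps
\[
\sum_{m=1}^M\alpha_{mr}\X_m\xrightarrow{k_r}\sum_{m=1}^M\beta_{mr}\X_m,
\qquad r=1,\ldots,R,
\]
where $\alpha_{mr},\beta_{mr}$ are nonnegative integers and $k_r>0$. Put $\gamma_{mr}=\beta_{mr}-\alpha_{mr}$, and write $\bal_r,\bga_r$ for the $r$th columns of the matrices $\bal,\bga$. The concentrations satisfy
\begin{equation}\label{eq:kinetics}
\dot{\bx}=\sum_{r=1}^R k_r\bg_r(\bx),\qquad
\bg_r(\bx)=\bx^{\bal_r}\bga_r,\qquad
\bx^{\bal_r}=\prod_{m=1}^M x_m^{\alpha_{mr}}.
\end{equation}

\begin{Def}
The species $\X_m$ is a \textbf{reactant} of step $r$ if $\alpha_{mr}\neq0$, and it is \textbf{changed} by step $r$ if $\gamma_{mr}\neq0$. A reactant of a step is an \textbf{active reactant} of it if that step changes it, and a \textbf{direct catalyst} of it otherwise.
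\end{Def}

\subsection{The Lie-algebra rank condition}

Let the coefficients $k_i$, $i\in I$, be the control inputs, and let the others be fixed. The drift is $\bff=\sum_{r\notin I}k_r\bg_r$. A prime denotes the derivative with respect to $\bx$, and the Lie-bracket is $[\bv,\bw]=\bw'\bv-\bv'\bw$.

\begin{Def}
Let $\mathcal L$ be the smallest Lie-algebra of vector fields that contains $\bg_i$ for $i\in I$ and is closed under $\bw\mapsto[\bff,\bw]$. Put $\Delta_C(\bx)=\{\bw(\bx):\bw\in\mathcal L\}$. The reaction is \textbf{controllable} at $\bx$ if $\dim\Delta_C(\bx)=\rank\bga$.
\end{Def}

Brackets of vector fields with values in $\Ran\bga$ again have values there, so the condition says that $\Delta_C(\bx)=\Ran\bga$. This is the notion of \cite[Definitions 10 and 11]{DT}, and the only one used below. In control theory it is known as the strong accessibility rank condition \cite{sussmann}.

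\section{Controllability of reactions with a single control input}\label{sec:single}

In this section $I=\{1\}$. Give $k_1$ an arbitrary positive value, and let $c_r=k_r\bx^{\bal_r}$ be the rate of step $r$. The right-hand side of (\ref{eq:kinetics}) is then
\[
\bF=\bff+k_1\bg_1=\sum_r c_r\bga_r .
\]
Write $Dp=p'\bF$ for the derivative of a function $p$ along $\bF$, and put
\begin{equation}\label{eq:J}
J_{rj}=c_r'\bga_j=c_r\sum_m\frac{\alpha_{mr}\gamma_{mj}}{x_m}.
\end{equation}
The functions $1/x_m$ are linearly independent, so the polynomial $J_{rj}$ is nonzero exactly when step $j$ changes a reactant of step $r$. Define the $R\times R$ polynomial matrix $\bP$ by its first column $(c_1,0,\ldots,0)^\top$ and the recursion
\begin{equation}\label{eq:rec}
P_{r,n+1}=DP_{rn}-\sum_j J_{rj}P_{jn}.
\end{equation}

\begin{Lem}\label{lem:det}
The reaction is controllable at every point where $\det\bP\neq0$.
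\end{Lem}
\begin{proof}
Let $\bw_n=\sum_r P_{rn}\bga_r$. Then $\bw_1=k_1\bg_1$, and (\ref{eq:rec}) gives
\[
\bw_{n+1}=\bw_n'\bF-\bF'\bw_n=[\bff,\bw_n]+k_1[\bg_1,\bw_n].
\]
Hence $\bw_1,\ldots,\bw_R\in\mathcal L$. They are the columns of $\bga\bP$, so they span $\Ran\bga$ wherever $\bP$ is invertible.
\end{proof}

\begin{Def}
A reaction with numbered steps has a \textbf{shortcut} if some step $j$ changes a reactant of a step $r>j+1$.
\end{Def}

\begin{Lem}\label{lem:chain}
Suppose that there is no shortcut, and that step $r-1$ changes a reactant of step $r$ for $r=2,\ldots,R$. Then the reaction is controllable wherever $c_1J_{21}J_{32}\cdots J_{R,R-1}\neq0$, and hence almost everywhere.
\end{Lem}
\begin{proof}
We have $J_{rj}=0$ for $r>j+1$. If $P_{rn}=0$ for all $r>n$, as is the case for $n=1$, then (\ref{eq:rec}) gives
\[
P_{r,n+1}=0\quad(r>n+1),\qquad P_{n+1,n+1}=-J_{n+1,n}P_{nn}.
\]
So $\bP$ is triangular, and its diagonal entries $\pm c_1J_{21}\cdots J_{n,n-1}$ are nonzero polynomials. Apply Lemma \ref{lem:det}.
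\end{proof}

\section{Controllability of consecutive reactions}\label{sec:consecutive}

\begin{Def}
A step is an \textbf{initializer} if it has an active reactant, and no other step changes any of its active reactants.
\end{Def}

This is \cite[Definition 16]{DT} as it is applied in the examples there and in the proof of Theorem 10: a species shared by two steps is disregarded if it is a direct catalyst of either one. The wording of that definition admits other readings of the exception for catalysts, but they all agree on reactions without direct catalysts, such as (\ref{eq:ex1}).

We first decide when an initializer has to be controlled.

\begin{Thm}\label{thm:init}
Let step $i$ be an initializer none of whose direct catalysts is changed by another step. If $i\notin I$, then the reaction is controllable at no point.
\end{Thm}
\begin{proof}
Let $\mathcal V$ be the Lie-algebra of smooth vector fields whose $m$th component is identically zero for every reactant $\X_m$ of step $i$. By assumption $\bg_j\in\mathcal V$ for $j\neq i$. If $\bw\in\mathcal V$, then $\bg_i'\bw=0$, since $\bg_i$ depends only on the concentrations of these reactants; thus $[\bg_i,\bw]=\bw'\bg_i\in\mathcal V$. So $\mathcal V$ is closed under $[\bff,\cdot\,]$, and $\mathcal L\subseteq\mathcal V$. As step $i$ changes one of its reactants, $\bga_i\notin\Delta_C(\bx)$ for every $\bx$.
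\end{proof}

\begin{Def}[\cite{DT}]
A reaction is \textbf{consecutive} if its steps can be numbered so that, for every $r$, step $r$ is the only initializer of the reaction formed by the steps $r,\ldots,R$.
\end{Def}

We use this numbering from now on. No active reactant of a step is changed by a later step, so no species is an active reactant of two steps. For $r\geq2$, step $r$ is an initializer among the steps $r,\ldots,R$ but not among $r-1,\ldots,R$. Therefore step $r-1$ changes an active reactant of step $r$. Choose one such species for each $r\geq2$, and call these the \textbf{intermediates}. They are distinct, so we may name them $\X_2,\ldots,\X_R$, and then
\begin{equation}\label{eq:structure}
\alpha_{rr}\,\gamma_{rr}\,\gamma_{r,r-1}\neq0,\qquad
\gamma_{rj}=0\ \text{ for } j>r\qquad(r=2,\ldots,R).
\end{equation}

\begin{Thm}\label{thm:main}
The following hold for a consecutive reaction.
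\begin{enumerate}
\item If no direct catalyst of step $1$ is changed by another step, then the reaction is controllable at no point with a single input other than $k_1$.
\item If there is no shortcut, then the reaction is controllable almost everywhere with the single input $k_1$, for all positive $k_2,\ldots,k_R$.
\item If the intermediates can be chosen so that none of them is a direct catalyst of any step, then, with or without shortcuts, the reaction is controllable almost everywhere with the single input $k_1$, for all positive $k_2,\ldots,k_R$ outside the zero set of a nonzero polynomial.
\end{enumerate}
In particular, a consecutive reaction without direct catalysts is controllable almost everywhere with one input if and only if that input is $k_1$, provided that it has no shortcut or that its rate coefficients are generic.
\end{Thm}

\begin{proof}
(1): This is a case of Theorem \ref{thm:init}.

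(2): By (\ref{eq:structure}), Lemma \ref{lem:chain} applies.

(3): It is enough to show that the polynomial $\det\bP$ in $\bx,k_1,\ldots,k_R$ is nonzero. Indeed, as a polynomial in $(\bx,k_1)$ it then has a nonzero coefficient $Q(k_2,\ldots,k_R)$. Whenever $Q$ does not vanish, some $k_1>0$ makes $\det\bP$ a nonzero polynomial in $\bx$, and Lemma \ref{lem:det} applies.

For positive concentrations and rate coefficients we may take $z_m=1/x_m$ and the rates $c_r$ as independent variables. With $b_m=Dx_m=\sum_j\gamma_{mj}c_j$, the chain rule and (\ref{eq:J}) give
\[
D=\sum_m b_mz_m\Bigl(\sum_r\alpha_{mr}c_r\frac{\partial}{\partial c_r}
-z_m\frac{\partial}{\partial z_m}\Bigr),\qquad
J_{rj}=c_r\sum_m\alpha_{mr}\gamma_{mj}z_m .
\]
So the entries of $\bP$ are polynomials in the new variables too, and the substitution $z_m=0$ commutes with $D$. Make this substitution for all $m\notin\{2,\ldots,R\}$. It suffices to show that $\det\bP$ is nonzero afterwards.

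The intermediate $\X_r$ is neither an active reactant nor a direct catalyst of any step $j\neq r$, so $\alpha_{rj}=0$ for these $j$. By (\ref{eq:structure}) we are left with
\begin{equation}\label{eq:D}
D=\sum_{r=2}^R b_rz_r\Bigl(\alpha_{rr}c_r\frac{\partial}{\partial c_r}
-z_r\frac{\partial}{\partial z_r}\Bigr),\qquad
b_r=\sum_{j\leq r}\gamma_{rj}c_j .
\end{equation}
The first row of $\bP$ becomes $(c_1,0,\ldots,0)$, and for $r\geq2$ the recursion reads
\begin{equation}\label{eq:rec2}
P_{r,n+1}=DP_{rn}-\alpha_{rr}c_rz_r(\gamma_{rr}P_{rn}+\ell_{rn}),\qquad
\ell_{rn}=\sum_{j<r}\gamma_{rj}P_{jn}.
\end{equation}
Thus row $r$ involves only the variables $c_j,z_j$ with $j\leq r$.

Let $W_r$ be the upper left $r\times r$ minor of $\bP$. We have $W_1=c_1\neq0$. Let $r\geq2$ and assume $W_{r-1}\neq0$. Since $\gamma_{r,r-1}\neq0$, the vector $(\ell_{r1},\ldots,\ell_{r,r-1})$ is a nontrivial combination of the rows of this minor. So there is a least $d\leq r-1$ with $\ell_{rd}\neq0$, and by (\ref{eq:rec2})
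\[
P_{r1}=\cdots=P_{rd}=0,\qquad P_{r,d+1}=-\alpha_{rr}c_r\ell_{rd}\,z_r .
\]
By (\ref{eq:D}), the operator $D$ raises the degree in $z_r$ by at most one, and does so only through terms divisible by $b_r$. Hence for $n>d$ the degree of $P_{rn}$ in $z_r$ is at most $n-d$, and the coefficient $p_n$ of $z_r^{n-d}$ in $P_{rn}$ satisfies
\[
p_{n+1}\equiv-\alpha_{rr}\gamma_{rr}c_r\,p_n\pmod{b_r}.
\]
Therefore $p_r$ is congruent to a nonzero constant times $c_r^{\,r-d}\ell_{rd}$. The linear form $b_r$ is prime and involves both $c_{r-1}$ and $c_r$. It divides neither $c_r$ nor $\ell_{rd}$, the latter being free of $c_r$. So $p_r\neq0$.

Expand $W_r$ along its last row. The other rows are free of $z_r$, so the coefficient of $z_r^{r-d}$ in $W_r$ is $p_rW_{r-1}\neq0$. By induction, $\det\bP=W_R\neq0$.
\end{proof}

\section{Examples}\label{sec:examples}

The three reactions below are consecutive in the order written. In each of them the monomials $\bx^{\bal_r}$ are distinct, so the values of the right-hand side of (\ref{eq:kinetics}) span $\Ran\bga$. Thus they satisfy the standing assumption of \cite{DT} that the kinetic and stoichiometric subspaces coincide.

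To exclude controllability with the input $k_1$ we use a standard observation. Suppose that a smooth function $h$ satisfies
\begin{equation}\label{eq:h}
h'\bg_1=0,\qquad h'\bff=\lambda h
\end{equation}
with a constant $\lambda$. By the identity $h'[\bv,\bw]=(h'\bw)'\bv-(h'\bv)'\bw$, the vector fields with $h'\bw=0$ form a Lie-algebra closed under $[\bff,\cdot\,]$, which therefore contains $\mathcal L$. So the reaction is not controllable at any point where $h'\bga\neq0$.

\begin{Ex}\label{ex:special}
Reaction (\ref{eq:ex1}) has no direct catalyst, and has a shortcut from step 1 to step 3. For $h=x_3-x_2$ we get
\[
h'\bg_1=0,\qquad h'\bff=2k_2x_2-k_3x_3,\qquad h'\bga_3=-1.
\]
If $k_3=2k_2$, then (\ref{eq:h}) holds with $\lambda=-k_3$, and the reaction is controllable nowhere with the input $k_1$. This disproves the sufficiency in \cite[Theorem 10]{DT}. It also shows that part 2 of Theorem \ref{thm:main} fails if shortcuts are allowed, and that part 3 fails without its exceptional set. The recursion (\ref{eq:rec}) gives $\det\bP=c_1^3k_2k_3(k_3-2k_2)$, so there are no other exceptional values.
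\end{Ex}

\begin{Ex}\label{ex:catalyst}
In the reaction
\[
\X_1\xrightarrow{k_1}\X_2,\qquad
\X_2\xrightarrow{k_2}\X_3,\qquad
\X_2+\X_3\xrightarrow{k_3}\X_2+\X_4
\]
the intermediate $\X_2$ is a direct catalyst of step 3. Here $\dot x_3=x_2(k_2-k_3x_3)$ and $\dot x_3+\dot x_4=k_2x_2$, so
\[
h=(k_2-k_3x_3)\,e^{k_3(x_3+x_4)/k_2}
\]
satisfies (\ref{eq:h}) with $\lambda=0$. Moreover $h'\bga_3=k_3e^{k_3(x_3+x_4)/k_2}\neq0$. The reaction is controllable nowhere with the input $k_1$, whatever $k_2$ and $k_3$ are. So the hypothesis on catalysts cannot be omitted from part 3.
\end{Ex}

\begin{Ex}
The second example of \cite[Section 5]{DT} is
\[
\X_1+\X_2\xrightarrow{k_1}\X_2+\X_3,\qquad
\X_3\xrightarrow{k_2}\X_4,\qquad
\X_4\xrightarrow{k_3}\X_2 .
\]
It has no shortcut, and $J_{21}=k_2$, $J_{32}=k_3$. By Lemma \ref{lem:chain} it is controllable with the input $k_1$ wherever $x_1x_2\neq0$, as was found in \cite{DT} by computing the brackets.

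Now list the steps in the order $3,1,2$. Step 3 changes the reactant $\X_2$ of step 1 and leaves the reactant $\X_3$ of step 2 unchanged, while step 1 changes $\X_3$. So Lemma \ref{lem:chain} applies again, and the reaction is controllable almost everywhere with the single input $k_3$. This disproves the necessity in \cite[Theorem 10]{DT}, and shows that the hypothesis on catalysts cannot be omitted from Theorem \ref{thm:init} or from part 1 of Theorem \ref{thm:main}.
\end{Ex}

\section{Discussion}\label{sec:discussion}

The simplification comes from recording only the coefficients of the iterated brackets with respect to the constant vectors $\bga_r$. These obey the recursion (\ref{eq:rec}), so brackets of individual steps, and the species occurring in them, need not be examined. Lemmas \ref{lem:det} and \ref{lem:chain} and Theorem \ref{thm:init} take the place of Lemmas 1--3 and the proofs of Theorems 9 and 10 in \cite{DT}. For consecutive reactions without shortcuts they also give an explicit polynomial off whose zero set the reaction is controllable.

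The degree count is needed only for reactions with shortcuts, which the definition in \cite{DT} admits but the argument there does not reach. Example \ref{ex:special} shows that the values of the rate coefficients can matter for such reactions.

Our sufficient conditions leave out the consecutive reactions that have a shortcut and in which every choice of intermediates includes a direct catalyst. By Example \ref{ex:catalyst}, this class contains reactions for which the input $k_1$ fails for all rate coefficients. We have not determined which of its members are controllable.

\end{document}
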